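\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\mm}{\mathrm m}
\newcommand{\nn}{\mathrm n}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\textbf{A jump in the minimax rate for the reaction parameter of a
two-dimensional SPDE with small diffusivity and unknown noise covariance}}
\author{Claude}
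\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear parabolic SPDE on the unit square, with known diffusivity $\nu\to0$
and zero initial value, is observed at $N\asymp\nu^{-\nn}$ equidistant times on
a square grid of $M^2\asymp\nu^{-\mm}$ sites, where $\nn,\mm>0$. The spatial
covariance of the noise is known only to be comparable to a diagonal reference
covariance with damping parameter $\alpha>0$. We determine the exponent of $\nu$
in the minimax error for the reaction parameter. It is discontinuous. It equals
$1/2$ for $\mm\ge1$, whereas its limit as $\mm\uparrow1$ is $\alpha/(2\alpha+1)$
for diagonal covariances and $\alpha/(2\alpha+2)$ for general ones. The error
has exact order $1/\log(1/\nu)$ for $\mm\le1-\alpha$ and
$\sqrt{\nu/\log(1/\nu)}$ for $\mm>1$. For $\alpha<2$ we find the exact order
for every $\mm\ne1$. The lower bound on sparse grids uses a noise whose aliased
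modes imitate a change of the reaction parameter. The estimator for $\mm=1$
uses the sparsity of sums of two squares.

\begin{center}\textbf{Keywords and phrases}\end{center}
Aliasing, discrete observations, minimax lower bound, reaction parameter,
small diffusivity, unknown noise covariance.
\end{abstract}

\section{Introduction}
When diffusion is weak, the solution of a parabolic stochastic partial
differential equation (SPDE) has many modes whose dynamics are governed by the
reaction term. This term can then be estimated from a single record of fixed
duration. We ask how many observation sites are needed for this if the spatial
covariance of the noise is not known exactly.

On $D=(0,1)^2$, with Dirichlet boundary condition and $X_0=0$, consider
\begin{equation}\label{spde}
\dd X_t=(-\nu\mathcal A+\theta)X_t\,\dd t+\dd W_t^Q,\quad t\in[0,1],\qquad
-\mathcal A=\partial_y^2+\partial_z^2+\kappa\partial_y+\eta\partial_z .
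\end{equation}
The constants $\nu,\kappa,\eta$ are known, $\nu\to0$, and $\theta$ is to be
estimated from
\[
\mathbb X_{N,M}=\{X_{i/N}(j_1/M,j_2/M):0\le i\le N,\ 0\le j_1,j_2\le M\}.
\]

Gaudlitz and Rei\ss\ \cite{GR} introduced small diffusivity asymptotics for
reaction terms and proved efficiency under continuous observation. Pasemann and
Rei\ss\ \cite{PR} obtained minimax rates, including their dependence on $\nu$,
under measurement noise. For fixed diffusivity, lower bounds are due to
Hildebrandt and Trabs \cite{HT} for one-dimensional grids and to Altmeyer et
al.\ \cite{ATW} for local measurements. In these optimality results the noise
covariance is known, at least up to a scalar. An unknown damping parameter is
treated by Bossert \cite{Bo} and by Tonaki et al.\ \cite{TKU26}, in whose rates
it costs a logarithmic factor.

Our starting point is the paper of Tonaki, Kaino and Uchida \cite{TKU}. They
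study \eqref{spde} with $Q=\sigma^2Q^0$, where $Q^0$ is diagonal in the
eigenbasis of $\mathcal A$ with entries $(\pi^2|l|^2)^{-\alpha}$. For
$N=\nu^{-\nn}$ and $M^2=\nu^{-\mm}$, their Corollary 2.4 gives consistency of a
suitably tuned estimator when $\mm>\nn+1$. It gives a rate, at best
$\nu^{1/2}$, when $\mm>\nn+2$. The noise covariance enters their estimator only
through the choice of weights and of a truncation level. This suggests
measuring the possible improvement over all covariances comparable to $Q^0$.

The purpose of this paper is to solve that minimax problem. Put $p=1$ if $Q$ is
required to be diagonal and $p=2$ otherwise. For $0<\alpha\le1$ and every
$\nn>0$, the minimax root mean squared error has order
\[
\begin{cases}
1/\log(1/\nu),&0<\mm\le1-\alpha,\\
\nu^{(\mm+\alpha-1)/(2\alpha+p)},&1-\alpha<\mm<1,\\
\nu^{1/2+o(1)},&\mm=1,\\
\sqrt{\nu/\log(1/\nu)},&\mm>1.
\end{cases}
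\]
Corollary \ref{cor} gives the exponent for all $\alpha>0$. Thus the condition
$\mm>\nn+2$ can be relaxed to $\mm>1$, with a faster rate and in a larger
model. Below $\mm=1$, a fixed power of $\nu$ is lost at once, however large $N$
is. This jump does not occur when $Q$ is known up to a scalar.

The mechanism is as follows. On a grid, each Fourier mode is observed only in
sum with its aliases. If the mesh is much larger than the diffusion length
$\sqrt\nu$, the decay rates of the aliases are closely spaced, and
redistributing the noise among them imitates a common shift of all rates. If
the mesh is comparable to $\sqrt\nu$, the aliases of the low modes have rates
near $4\pi^2\nu M^2n$, where $n$ is a sum of two squares. Such integers have
density zero, so a temporal filter removes the aliases at the cost of a factor
$\nu^{-o(1)}$.

Several tools are borrowed. The decomposition into alias classes is used in
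\cite{HT}. The lower bound combines Le Cam's two-point method \cite{Ts} with
Shannon's oversampling formula. For small $N$ it also uses moment matching, in
the spirit of \cite{LNS}. Aliasing obstructs identification in a static
regression problem in \cite{Hu}. Our estimators use Chebyshev polynomials as in
the analysis of the Lanczos method \cite{Ka}, annihilating filters of Prony
type, and lagged instrumental variables. The logarithmic gain for $\mm>1$
reflects the known critical role of dimension two \cite{HR,ATW}.

Section \ref{sec2} contains the results, Section \ref{sec3} an example, and
Section \ref{sec4} the proofs.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
For $l\in\mathbb N^2$, the eigenfunctions and eigenvalues of $\mathcal A$ are
\[
e_l(y,z)=2\sin(\pi l_1y)\sin(\pi l_2z)\ee^{-(\kappa y+\eta z)/2},\qquad
\lambda_l=\mu_l+\lambda_*,
\]
where $\mu_l=\pi^2|l|^2$ and $\lambda_*=(\kappa^2+\eta^2)/4$. The noise is
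$W^Q=\sum_lw_le_l$, where the $w_l$ are centred, jointly Gaussian, and
$\EE[w_l(t)w_{l'}(t')]=(t\wedge t')Q_{ll'}$. The solution is
\begin{equation}\label{modes}
X_t=\sum_lx_l(t)e_l,\qquad
x_l(t)=\int_0^t\ee^{(\theta-\nu\lambda_l)(t-u)}\dd w_l(u).
\end{equation}

Fix $\alpha>0$, constants $0<c_-<1<c_+$, and a compact interval $\Theta$ of
positive length, all known. With $Q^0=\diag(\mu_l^{-\alpha})$, let
\[
\cQ_2=\{Q=Q^\top:c_-Q^0\le Q\le c_+Q^0\},\qquad
\cQ_1=\{Q\in\cQ_2:Q\text{ is diagonal}\},
\]
where the inequalities are between quadratic forms. The constants $c_\pm$ may
be arbitrarily close to $1$. For $p=1,2$, the minimax error is
\[
R_p=\inf_{\hat\theta}\ \sup_{\theta\in\Theta,\,Q\in\cQ_p}
\EE_{\theta,Q}\bigl[(\hat\theta-\theta)^2\bigr]^{1/2},
\]
the infimum being over measurable functions of $\mathbb X_{N,M}$. Clearly
$R_1\le R_2$.

The integers $N\ge4$ and $M\ge2$ depend on $\nu$, and all statements are for
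sufficiently small $\nu$. Constants in $\lesssim$ and $\asymp$ depend only on
$\alpha,\kappa,\eta,c_\pm,\Theta$ and on the fixed exponents in the statement
concerned. We write
\[
h=\nu M^2,\qquad \ell=\log(1/\nu),\qquad
b_p=M^{-2\alpha}h^{(\alpha-1)\wedge p}.
\]
For $\alpha\le p+1$, this gives $b_p=M^{-2}\nu^{\alpha-1}$.

\subsection{Estimation of $\theta$ on sparse grids}
\begin{description}
\item[{[S]}] $h\ell\to0$, and $M\ge\nu^{-\gamma}$ for some $\gamma>0$.
\end{description}

\begin{thm}\label{th1}
Let $p\in\{1,2\}$ and assume [S]. If $\alpha\ne p+1$, then
\[
R_p\asymp\frac1M+\min\Bigl\{b_p^{1/(2\alpha+p)},\ \frac1N+\frac1\ell\Bigr\}.
\]
If $\alpha=p+1$, the lower bound still holds, and the upper bound holds with
$b_p\log(1/h)$ in place of $b_p$.
\end{thm}

\begin{rmk}
Under [S], uniformly consistent estimation is therefore possible if and only if
$b_p\wedge N^{-1}\to0$. For $\alpha\neq p+1$, using more than $\ell$
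observation times does not improve the order of the error.
\end{rmk}

\subsection{Estimation of $\theta$ on critical and dense grids}
\begin{description}
\item[{[C]}] $h\sqrt{\log\ell}\to\infty$ and $N\ge\ell$.
\item[{[D]}] $h\wedge N\ge\nu^{-\gamma}$ for some $\gamma>0$.
\end{description}

\begin{thm}\label{th2}
\begin{enumerate}
\item[(1)] Under [C], $R_2\lesssim\nu^{1/2-\epsilon}$ for every $\epsilon>0$.
\item[(2)] Under [D], $R_2\lesssim\sqrt{\nu/\ell}$.
\item[(3)] For all $M$ and $N$, $R_1\gtrsim\sqrt{\nu/\log N}$. This bound
holds even if $Q=Q^0$ is known.
\end{enumerate}
\end{thm}

\begin{rmk}
The upper bounds of both theorems extend, for the mean absolute error, to
unknown deterministic initial values with $\sum_l\mu_l^\alpha x_l(0)^2\le C$.
Indeed, our estimators use only times $t\ge1/8$. At those times, the initial
value has the same effect as adding the drift
$8\ee^{u(\theta-\nu\mathcal A)}X_0\mathbf 1_{\{u\le1/8\}}$ to the noise. This
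drift has bounded Cameron--Martin norm. The likelihood ratio is thus bounded in
$L^2$, and the Schwarz inequality applies.
\end{rmk}

\subsection{The jump of the exponent}
\begin{cor}\label{cor}
Let $\alpha>0$, $p\in\{1,2\}$, $N\asymp\nu^{-\nn}$ and $M^2\asymp\nu^{-\mm}$
with $\nn,\mm>0$. Then $R_p=\nu^{\varrho_p(\mm)+o(1)}$, where
\[
\varrho_p(\mm)=
\begin{cases}
0,&\mm\le1-\alpha,\\[2pt]
\dfrac{\mm}2\wedge
\dfrac{\alpha\mm+(1-\mm)((\alpha-1)\wedge p)}{2\alpha+p},&1-\alpha<\mm<1,\\[6pt]
1/2,&\mm\ge1.
\end{cases}
\]
In particular, $\varrho_p(1-)=\alpha/(2\alpha+p)<1/2=\varrho_p(1)$. More
precisely, $R_p\asymp1/\ell$ in the first case,
$R_p\asymp\nu^{\varrho_p(\mm)}$ in the second case if $\alpha\ne p+1$, and
$R_p\asymp\sqrt{\nu/\ell}$ if $\mm>1$.
\end{cor}

The next result shows that the jump is caused by the uncertainty about $Q$.

\begin{prop}\label{known}
Let $h\le1$ and $Q=\sigma^2Q^0$ with unknown $\sigma^2\in[c_-,c_+]$. There is
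an estimator whose root mean squared error is $\lesssim1/M$, uniformly in
$(\theta,\sigma)$.
\end{prop}

\begin{rmk}
For $N\ge\ell$, Theorems \ref{th1} and \ref{th2} place the jump in the window
$1/\ell\lesssim h\lesssim(\log\ell)^{-1/2}$. We do not determine the error
inside this window, nor the factor $\nu^{o(1)}$ at $\mm=1$.
\end{rmk}

\section{An example}\label{sec3}
Take $\alpha=1/2$, the value used in the simulations of \cite{TKU}, and any
$\nn>0$. Section \ref{sec2} gives the following exponents of $\nu$.
\begin{center}
\begin{tabular}{l|cccc}\hline
&$\mm=1/2$&$\mm=3/4$&$\mm\uparrow1$&$\mm\ge1$\\\hline
$Q=\sigma^2Q^0$&$\ge1/4$&$\ge3/8$&$1/2$&$1/2$\\
$Q\in\cQ_1$&$0$&$1/8$&$1/4$&$1/2$\\
$Q\in\cQ_2$&$0$&$1/12$&$1/6$&$1/2$\\\hline
\end{tabular}
\end{center}
For instance, $M^2\asymp\nu^{-1}\ell^{-2}$ sites give
$R_2\asymp\nu^{1/6}\ell^{2/3}$, while $M^2\asymp\nu^{-1}$ sites give
$R_2=\nu^{1/2+o(1)}$.

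\section{Proofs}\label{sec4}
We write $\|\cdot\|_{L^2}$ for the root mean square, $\sd$ for the standard
deviation, and $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ for the operator and
Hilbert--Schmidt norms. Since $N\ge4$, we can fix an observation time
$t_0\in[1/8,1/4]$.

\subsection{Alias classes and basic estimates}
For $l\in(\mathbb Z\setminus\{0\})^2$, put
$x_l=\mathrm{sgn}(l_1l_2)x_{(|l_1|,|l_2|)}$, and extend $w_l$ in the same way.
For $k\in\{1,\dots,M-1\}^2$, let $[k]=k+2M\mathbb Z^2$. The map
$l\mapsto(|l_1|,|l_2|)$ is injective on the union of these classes, and the
modes outside its range vanish on the grid. Discrete orthogonality of the sines
shows that the data are equivalent to the values, at the times $i/N$, of
\[
U_k(t)=\frac1{M^2}\sum_{(y,z)\in\text{grid}}X_t(y,z)e_k(y,z)\ee^{\kappa y+\eta z}
=\sum_{l\in[k]}x_l(t).
\]
If $l=k+2Mj$ with $j\ne0$, then $|l|\ge|k|$ and $M|j|\le|l|\le4M|j|$. We use
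three elementary facts.

\emph{Comparison.} By \eqref{modes}, the variance of a linear statistic has the
form $\int f(u)^\top Qf(u)\dd u$. Hence the covariance matrix of finitely many
linear statistics lies between $c_-$ and $c_+$ times its value under $Q^0$.
Under $Q^0$ the modes are independent, and
\[
\Var x_l(t)\asymp v_l:=\frac{\mu_l^{-\alpha}}{1+\nu\mu_l},\qquad t\in[1/8,1].
\]
Since $\sum v_l<\infty$, the series defining the observations converge in $L^2$.

\emph{Quadratic forms.} For centred jointly Gaussian vectors $Y,Y'$, Isserlis'
formula and Bessel's inequality give
\begin{equation}\label{quad}
\|\Cov(Y,Y')\|_{\rm HS}^2\le\|\Cov Y'\|\,\EE|Y|^2,\qquad
\Var\langle Y,Y'\rangle\le2\|\Cov Y'\|\,\EE|Y|^2 .
\end{equation}

\emph{Ratios.} For $u\in(0,1]$, let $\rat_u(S_1,S_0)$ be the
$\vartheta\in\Theta$ for which $\ee^{\vartheta u}$ is closest to $S_1/S_0$,
with an arbitrary value in $\Theta$ if $S_0=0$. If $\EE S_0>0$, then
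\begin{equation}\label{ratio}
\|\rat_u(S_1,S_0)-\theta\|_{L^2}\lesssim
\frac{u^{-1}\|S_1-\ee^{\theta u}S_0\|_{L^2}+\sd S_0}{\EE S_0}.
\end{equation}
The first term bounds the error on $\{S_0\ge\EE S_0/2\}$. The second bounds it
on the complement, by Chebyshev's inequality.

For an integer $1\le L<M$ with $\nu L^2\le1$, let $\av_k$ denote the average
over $\cK_L=\{k:L/2\le k_1,k_2\le L\}$. For $k\in\cK_L$,
\[
\sum_{l\in[k]}v_l\asymp V:=\sum_{l\in[(L,L)]}v_l\gtrsim L^{-2\alpha}.
\]
By comparison and \eqref{quad}, for bounded coefficients $c_k$ and
$t,t'\in[1/8,1]$,
\begin{equation}\label{fluct}
\sd\bigl(V^{-1}\av_kc_kU_k(t)U_k(t')\bigr)\lesssim1/L .
\end{equation}
For $0\le u\le3/4$ and bounded $f:[0,\infty)\to\mathbb R$, define
\begin{align*}
Z(u)&=V^{-1}\av_k\ee^{\nu\lambda_ku}U_k(t_0)U_k(t_0+u),\\
\Lambda(f)&=V^{-1}\av_k\EE\Bigl[U_k(t_0)\sum_{l\in[k]}
f(\nu\mu_l-\nu\mu_k)x_l(t_0)\Bigr].
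\end{align*}
Then $\Lambda$ is linear, $\Lambda(1)\asymp1$, and for $Q\in\cQ_p$,
\begin{equation}\label{Lambda}
\EE Z(u)=\ee^{\theta u}\Lambda(\ee^{-u\,\cdot}),\qquad
|\Lambda(f)|^p\lesssim\max_{k\in\cK_L}V^{-1}
\sum_{l\in[k]}|f(\nu\mu_l-\nu\mu_k)|^pv_l .
\end{equation}
The identity follows by conditioning at time $t_0$. The inequality follows from
independence of the modes if $p=1$, and from the Schwarz inequality and
comparison if $p=2$.

\subsection{Proof of Theorem \ref{th1}}
Assume [S], write $b=b_p$, and put $r=\min\{b^{1/(2\alpha+p)},1/N+1/\ell\}$.

\begin{prop}\label{lower}
$R_p\gtrsim1/M+r$.
\end{prop}
\begin{prop}\label{upper1}
$R_p\lesssim1/M+b^{1/(2\alpha+p)}$, with $b\log(1/h)$ in place of $b$ if
$\alpha=p+1$.
\end{prop}
\begin{prop}\label{upper2}
If $\alpha<1$, then $R_2\lesssim1/N+1/\ell$.
\end{prop}

If $\alpha\ge1$, then $b\le M^{-2\alpha}\le\nu^{2\alpha\gamma}$, so the minimum
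defining $r$ is its first term. The three propositions therefore prove the
theorem.

\subsubsection{Proof of Proposition \ref{lower}}
Let $\bar\theta$ be the midpoint of $\Theta$ and $a=\bar\theta-\nu\lambda_*$.
For small $\delta>0$ we compare the null $(\bar\theta-\delta,Q^0)$ with an
alternative $(\bar\theta,Q)$. The matrix $Q$ will be block diagonal with
respect to the classes $[k]$ and equal to $Q^0$ on the unobserved modes. The
Kullback--Leibler divergence of the alternative from the null is then the sum
$\sum_k\mathrm{KL}_k$ of the divergences of the vectors $(U_k(i/N))_i$. If
$Q\in\cQ_p$ and this sum is at most $1$, the two-point bound
\cite[Theorem 2.2]{Ts} gives $R_p\gtrsim\delta$.

\medskip\noindent\textbf{Step 1: One block.}
Fix $k$ and index its modes by $\zeta=\pi\sqrt\nu\,l$. These points form the
shifted lattice
\[
\Gamma=\zeta_0+s\mathbb Z^2,\qquad \zeta_0=\pi\sqrt\nu\,k,\qquad s=2\pi\sqrt h .
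\]
By [S], $s^2\ell\to0$. We multiply $U_k$ by $\nu^{-\alpha/2}$, which turns the
block of $Q^0$ into $\diag(q)$ with $q(\zeta)=|\zeta|^{-2\alpha}$. Put
$g_t(\zeta)=\ee^{-t|\zeta|^2}$.

\begin{lem}\label{lem1}
Let $1\le\Omega\le1/s$ and $\delta\Omega^2\le1$. There is a real matrix
$T=T_\Omega$ on $\Gamma\times\Gamma$ such that, for every $P>0$,
\begin{equation}\label{T1}
|T(\zeta',\zeta)|\le C_P\,\delta s^2\Omega^4(1+\Omega|\zeta'-\zeta|)^{-P},
\end{equation}
and the functions $\varepsilon_\zeta(t)=(1-\ee^{-\delta t})g_t(\zeta)
+\sum_{\zeta'}T(\zeta',\zeta)g_t(\zeta')$ satisfy
\begin{equation}\label{T2}
\varepsilon_\zeta(0)=0,\qquad
\sup_{0\le t\le2}|\varepsilon_\zeta'(t)|\lesssim
\delta\ee^{-\Omega^2/20}(1+|\zeta|)^{-3}.
\end{equation}
\end{lem}

Let $T^\circ$ be $T_1$ with the columns $|\zeta|\le1$ set to zero. It also
satisfies \eqref{T1} and \eqref{T2} with $\Omega=1$. For either kind of matrix,
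define the block of $Q$ and a measure of its size by
\begin{align*}
p=1:&\quad\diag(q+Tq),&[T]_1&=\sup_{\zeta'}\sum_\zeta
|T(\zeta',\zeta)|q(\zeta)/q(\zeta'),\\
p=2:&\quad(I+T)\diag(q)(I+T)^\top,&[T]_2&=\|\diag(q)^{-1/2}T\diag(q)^{1/2}\|.
\end{align*}
The block obeys the constraints of $\cQ_p$ when $[T]_p$ is below a positive
constant depending on $c_\pm$. Let $\ell_\alpha=\ell$ if $\alpha=1$ and
$\ell_\alpha=1$ otherwise.

\begin{lem}\label{lem2}
(1) We have $[T^\circ]_p\lesssim\delta$ and
\begin{equation}\label{size}
[T_\Omega]_p^p\lesssim(\delta\Omega^2)^p\ell_\alpha
+\delta^p\Omega^{2(p+1-\alpha)}h^{1-\alpha}(M/|k|)^{2\alpha}.
\end{equation}
(2) If $\delta$ and $[T]_p$ are small enough, then
$\mathrm{KL}_k\lesssim\delta^2\ee^{-\Omega^2/10}$, uniformly in $N$.
\end{lem}

Both lemmas are proved in Subsection \ref{aux}. Using $T^\circ$ in every class
with $\delta=c/M$ gives $\sum_k\mathrm{KL}_k\lesssim c^2$. Hence
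$R_p\gtrsim1/M$.

\medskip\noindent\textbf{Step 2: Choice of $\Omega$.}
Now put $L=1/r\ge1$ and $\delta=c/L$. Then
\[
\delta^p\le c^pbL^{2\alpha},\qquad L\ge(N\wedge\ell)/2 .
\]
We will fix a large constant $A\ge20$ and then take $c$ small. For $|k|\le L$
we use $T^\circ$. These classes contribute $\lesssim L^2\delta^2=c^2$ to the
divergence. For $|k|>L$ we use $T_{\Omega_k}$, chosen as follows.

Suppose that $\alpha\ge p+1$, and take $\Omega_k=1/s$. The second term of
\eqref{size} is $\asymp\delta^p/(b|k|^{2\alpha})\le c^p$. It is also
$\asymp(\delta\Omega_k^2)^p(M/|k|)^{2\alpha}$, and $|k|\le2M$, so
$\delta\Omega_k^2\lesssim c$. Both lemmas apply. These classes contribute
$\lesssim\delta^2M^2\ee^{-1/(10s^2)}\le\delta^2$, since $M^2\le\ee^\ell$ and
$s^2\ell\to0$. This proves $R_p\gtrsim r$.

Suppose that $\alpha<p+1$, so that $h^{1-\alpha}M^{2\alpha}=1/b$. Take
\[
\Omega_k^2=\min\bigl\{(|k|/L)^{2\alpha/(p+1-\alpha)},\ A(L\wedge\ell)\bigr\}.
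\]
Then $1\le\Omega_k\le1/s$ and $\delta\Omega_k^2\le cA$, and the second term of
\eqref{size} is at most $c^p$. If $\alpha=1$, then $L$ exceeds a positive power
of $1/\nu$, and the first term is at most $(cA\ell/L)^p\ell\to0$. So all blocks
are admissible for small $c$. Any $n_*$ of these classes contribute at most a
constant times
\begin{equation}\label{KLsum}
\delta^2\Bigl\{\sum_{|k|>L}\exp\bigl(-\tfrac1{10}(|k|/L)^{2\alpha/(p+1-\alpha)}\bigr)
+n_*\ee^{-2(L\wedge\ell)}\Bigr\}
\lesssim\delta^2\bigl(L^2+n_*\ee^{-2(L\wedge\ell)}\bigr).
\end{equation}
If $L\ge\ell/2$, this is $\lesssim c^2$ because $n_*\le\ee^\ell$, and again
$R_p\gtrsim r$.

\medskip\noindent\textbf{Step 3: Few observation times.}
It remains to treat $L<\ell/2$. In this case $\alpha<1$, $N\le2L$, and
$b=b_1=b_2\ge L^{-2\alpha-2}$. We keep the above blocks for
$|k|^{2\alpha}\le L^{2\alpha+3}$. By \eqref{KLsum} they contribute
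$\lesssim c^2$. For each remaining class we construct an admissible diagonal
block with $\mathrm{KL}_k=0$.

Start from $\diag(q+T_\Omega q)$ with $\Omega^2=AL$. Since
$s^2q(\zeta_0)\asymp1/(b|k|^{2\alpha})\le1/L$, we have
$[T_\Omega]_1\lesssim cA^2$ by \eqref{size}, and
$\sum_\zeta q(\zeta)(1+|\zeta|)^{-3}\lesssim s^{-2}$. By \eqref{modes}, the
covariance functions of $U_k$ under the two hypotheses differ by
\begin{equation}\label{diff}
\frac12\int_{|t-t'|}^{t+t'}\Phi(u)\dd u,\qquad
\Phi(u)=\ee^{au}\sum_\zeta q(\zeta)\varepsilon_\zeta(u).
\end{equation}
The observed laws therefore coincide if we cancel the numbers
$d_j=\int_{j/N}^{(j+2)/N}\Phi$, $0\le j\le2N-2$. By \eqref{T2},
$|d_j|\lesssim\delta s^{-2}\ee^{-AL/20}/N$.

For $1\le i\le2N-1$, let $\Gamma_i=\{\zeta\in\Gamma:2i\le|\zeta|^2\le2i+1\}$.
The corresponding annulus has area $\pi$ and width $\gtrsim N^{-1/2}$, and
$s\sqrt N\to0$. Hence $\#\Gamma_i\gtrsim s^{-2}$. Choose one point $\zeta_i$ in
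each $\Gamma_i$. Adding $\omega_i$ to the diagonal entry at $\zeta_i$ changes
$d_j$ by $\sum_i\omega_i\psi_iy_i^j$, where
\[
y_i=\ee^{(a-|\zeta_i|^2)/N}\asymp1,\qquad
\psi_i=\int_0^{2/N}\ee^{(a-|\zeta_i|^2)u}\dd u\asymp\frac1N,\qquad
|y_i-y_{i'}|\gtrsim\frac{|i-i'|}N .
\]
The absolute values of the coefficients of the $i$th Lagrange polynomial for
these nodes sum to at most $(CN)^{2N-2}/\{(i-1)!(2N-1-i)!\}$, which is at most
exponential in $N$. So the Vandermonde system that cancels all $d_j$ has a
solution with $|\omega_i|\le C^N\delta s^{-2}\ee^{-AL/20}$, where $C$ does not
depend on $A$.

Average this correction over all choices of $(\zeta_i)_i$. The average still
cancels the $d_j$. It changes only entries with $q(\zeta)\ge(4N)^{-\alpha}$,
and each by $\lesssim C^N\delta\ee^{-AN/40}$. For large $A$ the relative change
is $\lesssim\delta$, so the corrected block is admissible for small $c$. \qed

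\subsubsection{Proof of Proposition \ref{upper1}}
Let $\hat\theta_L=\rat_{t_0}(Z(t_0),Z(0))$. For $f(x)=1-\ee^{-t_0x}$, the term
$l=k$ in \eqref{Lambda} vanishes, and
\[
\sum_{l\in[k]}|f(\nu\mu_l-\nu\mu_k)|^pv_l\lesssim
M^{-2\alpha}\sum_{j\in\mathbb Z^2\setminus\{0\}}
|j|^{-2\alpha}\frac{(h|j|^2)^p}{(1+h|j|^2)^{p+1}}\lesssim\bar b .
\]
Here $\bar b=b$ if $\alpha\ne p+1$ and $\bar b=b\log(1/h)$ otherwise, as one
sees by splitting the sum at $|j|=h^{-1/2}$. By
\eqref{ratio}--\eqref{Lambda},
\[
\|\hat\theta_L-\theta\|_{L^2}\lesssim1/L+(\bar bL^{2\alpha})^{1/p}.
\]
If $\bar b\le1$, take $L=\lfloor\bar b^{-1/(2\alpha+p)}\rfloor\wedge(M-1)$. If
$\bar b>1$, the claim holds because $\Theta$ is bounded. \qed

\subsubsection{Proof of Proposition \ref{upper2}}
Take $L=M-1$ and $K=\lfloor(N/4)\wedge(c\log M)\rfloor$ with a small constant
$c$. It suffices to attain the error $1/K$, and we may assume $K\ge2$. Choose a
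multiple $\Delta$ of $1/N$ in $[1/(4K),1/(2K)]$.

Let $\rho$ be the measure obtained by averaging, over $k\in\cK_L$, the point
masses $v_l/V$ at $\nu\lambda_l$, $l\in[k]$. Now $|k+2Mj|\asymp M(1+|j|)$,
$V\asymp M^{-2\alpha}h^{\alpha-1}$ and $hK\to0$. Summing over $j$ gives
\begin{equation}\label{rho}
\rho([0,u])\lesssim u^{1-\alpha}\wedge1\quad(u>0),\qquad
\rho([0,1/K])\gtrsim K^{\alpha-1}.
\end{equation}
Let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$, and put
\[
F(y)=\frac{\mathcal T_K(2y-1)-1}{2K^2(y-1)}=\sum_{i<K}f_iy^i .
\]
On $[0,1)$ we have $0\le F(y)\le1\wedge\{K^2(1-y)\}^{-1}$. Interpolation at
equidistant nodes then gives $\sum|f_i|\le C^K$. All derivatives of
$\mathcal T_K$ at $1$ are non-negative and $\mathcal T_K''(1)=K^2(K^2-1)/3$.
Hence $F(y)\ge(K^2-1)(y-1)/3$ for $y\ge1$.

For $\vartheta\in\Theta$, define
\[
U_k^\vartheta(t)=\sum_{i<K}f_i\ee^{-\vartheta i\Delta}U_k(t+i\Delta),\qquad
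H(\vartheta)=V^{-1}\av_k\bigl\{U_k^\vartheta(2t_0)^2-U_k^\vartheta(t_0)^2\bigr\}.
\]
The part of $U_k^\vartheta(2t_0)$ driven by the noise after time $t_0$ has the
law of $U_k^\vartheta(t_0)$. It is independent of the other part, which equals
\[
\sum_{l\in[k]}F(\ee^{(\theta-\vartheta-\nu\lambda_l)\Delta})
\ee^{(\theta-\nu\lambda_l)t_0}x_l(t_0).
\]
By comparison,
\[
\EE H(\vartheta)\asymp\int F(\ee^{(\theta-\vartheta-u)\Delta})^2
\ee^{-2ut_0}\rho(\dd u).
\]

If $\vartheta=\theta$, the integrand is $\lesssim(1\wedge(Ku)^{-2})+K^{-4}$.
Dyadic summation with \eqref{rho} gives $\EE H(\theta)\le C_1K^{\alpha-1}$. If
$\vartheta\le\theta-A/K$ with $A>1$ and $u\le1/K$, the argument of $F$ is at
least $1+(A-1)/(4K^2)$, so $F\ge(A-1)/16$. For a large constant $A$, it follows
from \eqref{rho} that $\EE H(\vartheta)\ge4C_1K^{\alpha-1}$ for all such
$\vartheta$.

Let $\hat\theta$ be the smallest $\vartheta\in\Theta$ with
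$H(\vartheta)\le2C_1K^{\alpha-1}$, or $\max\Theta$ if there is none. If
$\sup_\Theta|H-\EE H|\le C_1K^{\alpha-1}$, then $|\hat\theta-\theta|\le A/K$.
Expanding the squares and using \eqref{fluct}, we get
$\|\sup_\Theta|H-\EE H|\,\|_{L^2}\lesssim C^{2K}/M$. The exceptional event thus
has probability $\lesssim C^{4K}K^2/M^2$, which is $\lesssim K^{-2}$ for small
$c$. \qed

\subsubsection{Auxiliary results on the perturbed noise}\label{aux}
\begin{proof}[\bf Proof of Lemma \ref{lem1}]
Fix an even, real $\chi\in C_c^\infty(\mathbb R^2)$ that equals $1$ on
$\{|\xi|\le1\}$ and vanishes outside $\{|\xi|\le2\}$. Let $\phi$ be the
function with Fourier transform
$\hat\phi(\xi)=\int\phi(\zeta)\ee^{-i\xi\cdot\zeta}\dd\zeta=s^2\chi(\xi/\Omega)$.
For $\zeta\in\Gamma$, choose a unit vector $n_\zeta\perp\zeta$, and put
\[
\mathcal Df(\zeta)=\tfrac12f(\zeta+\sqrt\delta\,n_\zeta)
+\tfrac12f(\zeta-\sqrt\delta\,n_\zeta)-f(\zeta),\qquad
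T(\zeta',\zeta)=\mathcal D[\phi(\cdot-\zeta')](\zeta).
\]
We have $|\mathcal Df(\zeta)|\le\delta\sup_{|x-\zeta|\le\sqrt\delta}\|\nabla^2f(x)\|$.
Since $\Omega\sqrt\delta\le1$ and $\phi$ is $s^2\Omega^2$ times a fixed
Schwartz function of $\Omega\zeta$, this gives \eqref{T1}. In particular,
$\varepsilon_\zeta$ is smooth on $[0,2]$.

Because $|\zeta\pm\sqrt\delta\,n_\zeta|^2=|\zeta|^2+\delta$, we have
$\mathcal Dg_t=(\ee^{-\delta t}-1)g_t$. Therefore
\[
\varepsilon_\zeta(t)=\mathcal DE_t(\zeta),\qquad
E_t=\sum_{\zeta'\in\Gamma}g_t(\zeta')\phi(\cdot-\zeta')-g_t .
\]
For $t>0$ we have $\hat g_t(\xi)=(\pi/t)\ee^{-|\xi|^2/(4t)}$, and Poisson
summation gives
\[
\hat E_t(\xi)=\{\chi(\xi/\Omega)-1\}\hat g_t(\xi)
+\chi(\xi/\Omega)\sum_{j\ne0}\ee^{2\pi ij\cdot\zeta_0/s}\hat g_t(\xi+2\pi j/s).
\]
On $\{|\xi|\ge1,\ t\le2\}$, each derivative of $\hat g_t(\xi)$ in $(t,\xi)$ is
$O(\ee^{-|\xi|^2/(8t)})$. The first term of $\hat E_t$ is supported in
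$\{|\xi|\ge\Omega\}$. In the second term, $\hat g_t$ is evaluated on the discs
of radius $2\Omega$ about $2\pi j/s$. As $s\Omega\le1$, these discs are
disjoint and lie outside $\{|\xi|\le4\Omega\}$. Hence, for $n\le1$ and
multi-indices $|\beta|\le3$,
\[
\int(1+|\xi|^2)|\partial_t^n\partial_\xi^\beta\hat E_t|\,\dd\xi\lesssim
\int_{|\xi|\ge\Omega}(1+|\xi|^2)\ee^{-|\xi|^2/(8t)}\dd\xi
\lesssim\ee^{-\Omega^2/(10t)} .
\]
Fourier inversion yields
$\|\partial_t^n\nabla^2E_t(\zeta)\|\lesssim\ee^{-\Omega^2/(10t)}(1+|\zeta|)^{-3}$
on $\mathbb R^2$. The case $n=0$ with $t\downarrow0$ and the case $n=1$ give
the two parts of \eqref{T2}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem2}]
(1) Since $s\Omega\le1$, we have
$\sum_{\zeta\in\Gamma}(1+\Omega|\zeta-x|)^{-3}\lesssim(s\Omega)^{-2}$ for every
$x$. By \eqref{T1}, the absolute row and column sums of $T$ are
$\lesssim\delta\Omega^2$. On the entries with $|\zeta|\ge|\zeta'|/2$ we have
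$q(\zeta)\lesssim q(\zeta')$. These entries contribute $\lesssim\delta\Omega^2$
to $[T]_1$ and, by Schur's test, to $[T]_2$.

On the other entries, $|\zeta'-\zeta|\ge|\zeta'|/2\ge|\zeta|$, and so
\[
|T(\zeta',\zeta)|\lesssim\delta s^2\Omega^4
(1+\Omega|\zeta'|)^{-2\alpha-3}(1+\Omega|\zeta|)^{-3}.
\]
Use $1/q(\zeta')\le\Omega^{-2\alpha}(1+\Omega|\zeta'|)^{2\alpha}$, and bound
the operator norm by the Hilbert--Schmidt norm if $p=2$. For both values of
$p$ we obtain
\[
[T]_p^p\lesssim(\delta\Omega^2)^p(1+s^2\Omega^{2-2\alpha}S),\qquad
S=\sum_\zeta q(\zeta)(1+\Omega|\zeta|)^{-3},
\]
where the sum runs over the non-zero columns. For $T^\circ$ we have
$S\lesssim s^{-2}$. In general, $|\zeta_0|\le s$ and $|\zeta_0+sj|\asymp s|j|$
for $j\ne0$. Treating $\alpha<1$, $\alpha=1$ and $\alpha>1$ separately, we find
$S\lesssim q(\zeta_0)+s^{-2}\Omega^{2\alpha-2}\ell_\alpha$. Finally,
$s^2q(\zeta_0)\asymp h^{1-\alpha}(M/|k|)^{2\alpha}$, which proves \eqref{size}.

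(2) Put $\tau=\delta\ee^{-\Omega^2/20}$ and
$W=\sum_\zeta q(\zeta)(1+|\zeta|)^{-3}$. The points with $|\zeta|\le1$
contribute $\gtrsim s^{-2}$ to $W$, and the others $\lesssim s^{-2}$. Thus
$W\asymp\sum_{|\zeta|\le1}q(\zeta)$. Let $Y$ be the vector of increments
$\sqrt N\{U_k(i/N)-U_k((i-1)/N)\}$. Denote its covariance by $\Sigma_0$ under
the null and by $\Sigma_1$ under the alternative.

We first show that $\Sigma_0\gtrsim WI$. If $x$ is an Ornstein--Uhlenbeck
process with decay rate $\lambda\in\mathbb R$, unit noise and $x(0)=0$, then
$\Var\sum_ic_ix(t_i)=\int_0^1f^2$ with
$f(u)=\sum_{t_i\ge u}c_i\ee^{-\lambda(t_i-u)}$. For Brownian motion, the
corresponding function is $f(u)+\lambda\int_u^1f$. So the covariance of $x$
dominates $(1+|\lambda|)^{-2}$ times the Brownian covariance. Summing over
$|\zeta|\le1$, where the rates are bounded, proves the claim.

Let $B=\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$. If
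$\|B\|_{\rm HS}\le1/2$, then
\[
\mathrm{KL}_k=\tfrac12\{\operatorname{tr}B-\log\det(I+B)\}\le\|B\|_{\rm HS}^2 .
\]
It therefore suffices to show that $\|B\|_{\rm HS}\lesssim\tau$.

For $p=1$, the covariance functions differ by \eqref{diff}. By \eqref{T2},
$\Phi(0)=0$ and $|\Phi'|\lesssim\tau W$ on $[0,2]$. Because $\Phi(0)=0$, the
mixed distributional derivative of \eqref{diff} is the bounded function
$\{\Phi'(t+t')+\Phi'(|t-t'|)\}/2$. Each of the $N^2$ entries of
$\Sigma_1-\Sigma_0$ is thus $O(\tau W/N)$, and $\|B\|_{\rm HS}\lesssim\tau$.

For $p=2$, write the null noise as $\sqrt{q(\zeta)}\,\beta_\zeta$ with
independent standard Brownian motions $\beta_\zeta$. Realize the alternative
noise by applying $I+T$ to it. The two versions of $U_k$ then differ by
\[
G(t)=\sum_\zeta\sqrt{q(\zeta)}\int_0^t\ee^{a(t-u)}\varepsilon_\zeta(t-u)
\,\dd\beta_\zeta(u).
\]
By \eqref{T2}, $G$ is differentiable in mean square and
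$\EE G'(t)^2\lesssim\tau^2W$. Its vector $Y'$ of normalized increments
satisfies $\EE|Y'|^2\le\int_0^1\EE G'(t)^2\dd t\lesssim\tau^2W$. With $Y$ taken
under the null, put $\xi=\Sigma_0^{-1/2}Y$ and $\xi'=\Sigma_0^{-1/2}Y'$. Then
$\Cov\xi=I$, $\EE|\xi'|^2\lesssim\tau^2$, and
\[
B=\Cov(\xi,\xi')+\Cov(\xi',\xi)+\Cov\xi' .
\]
By \eqref{quad}, $\|B\|_{\rm HS}\lesssim\tau+\tau^2\lesssim\tau$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}
\subsubsection{Proof of (1)}
We may assume $\epsilon<1/10$, and it suffices to attain the error
$\nu^{1/2-3\epsilon}$. Put $L=\lfloor\nu^{\epsilon-1/2}\rfloor$ and
$\beta=(\alpha\wedge1)\epsilon/2$. By [C],
$L/M\le\nu^\epsilon h^{-1/2}\to0$.

\medskip\noindent\textbf{Step 1: The aliases.}
Let $\mathcal Z$ be the set of the numbers
\begin{equation}\label{rates}
z=\nu\mu_{k+2Mj}-\nu\mu_k=4\pi^2h\,(|j|^2+k\cdot j/M)\ge2\pi^2h|j|^2,
\qquad k\in\cK_L,\ j\ne0 .
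\end{equation}
We have $V^{-1}\sum_{l\in[k]\setminus\{k\}}v_l\lesssim(L/M)^{2\alpha}/h
=o(\nu^{2\beta})$. Let $w=\Lambda(\mathbf 1_{\{0\}})$. By \eqref{Lambda},
\begin{equation}\label{atom}
|\Lambda(f)-wf(0)|\le o(\nu^\beta)\sup_{\mathcal Z}|f| .
\end{equation}
The choice $f=1$ shows that $w\asymp1$.

\medskip\noindent\textbf{Step 2: The filter.}
Let $n_1<n_2<\cdots$ be the positive integers that are sums of two squares.
Landau's theorem \cite{La} states that the number of them up to $x$ is
asymptotic to a positive constant times $x/\sqrt{\log x}$. Hence
$z_i:=4\pi^2hn_i\gtrsim hi\sqrt{\log i}$.

Put $d=\lceil2/\beta\rceil$ and $J=\lfloor c\ell\rfloor$, where $c\le1/(8d)$ is
chosen below. As $N\ge\ell$, there is a multiple $\Delta$ of $1/N$ in
$[1/(8dJ),1/(4dJ)]$. Define
\[
F(z)=\prod_{i=1}^J\Bigl(\frac{\ee^{-z\Delta}-\ee^{-z_i\Delta}}
{1-\ee^{-z_i\Delta}}\Bigr)^d=\sum_{n=0}^{dJ}f_n\ee^{-zn\Delta},\qquad
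\Pi=\prod_{i=1}^J\coth(z_i\Delta/2)^d .
\]
Then $F(0)=1$ and $\sum|f_n|\le\Pi$. For $z\ge0$ and $i\le J$, we have
$|F(z)|\le\Pi\,(1\wedge|z-z_i|^d)$.

By [C], for any fixed $c$ we eventually have $z_J>32\ell$, $z_i\ge i$ for
$i\ge\sqrt J$, and $z_i\ge1/J$ for all $i$. Since $\coth x\le1+1/x$,
\[
\log\Pi\le d\sum_{i\le J}\log(1+16dJ/i)+d\sqrt J\log(1+16dJ^2)\le C_dJ .
\]
We fix $c$ so small that $\Pi\le\nu^{-\beta/2}$.

\medskip\noindent\textbf{Step 3: The estimator.}
Let $\tilde\theta=\rat_{t_0}(Z(t_0),Z(0))$ and
\[
\widetilde Z(u)=\sum_{n=0}^{dJ}f_n\ee^{-\tilde\theta n\Delta}Z(u+n\Delta),\qquad
\hat\theta=\rat_{t_0}\bigl(\widetilde Z(2t_0),\widetilde Z(t_0)\bigr).
\]
Let $\mathcal G$ be the event that $|Z(u)-\EE Z(u)|\le\nu^{1/2-2\epsilon}$ at
each of the $O(\ell)$ lags used. The variables $Z(u)-\EE Z(u)$ are centred
Gaussian quadratic forms, so each of their $L^n$ norms is at most a constant
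$C_n$ times their $L^2$ norm. By \eqref{fluct} and Markov's inequality,
$\PP(\mathcal G^c)\lesssim\nu$. It is enough to bound the error on
$\mathcal G$.

There, \eqref{Lambda} and \eqref{atom} give
$Z(u)=\ee^{\theta u}w+o(\nu^\beta)$ for $u=0,t_0$. So $x=\tilde\theta-\theta$
satisfies $|x|\le\nu^\beta$, and $F(x)=1+O(\Pi|x|)=1+o(1)$. For
$u\in\{t_0,2t_0\}$, the linearity of $\Lambda$ gives
\[
\widetilde Z(u)=\ee^{\theta u}\Lambda\bigl(F(\cdot+x)\ee^{-u\,\cdot}\bigr)
+O(\Pi\nu^{1/2-2\epsilon}).
\]

Let $z\in\mathcal Z$ be as in \eqref{rates}. Then $z+x\ge0$. If
$4\pi^2h|j|^2>32\ell$, then $\ee^{-uz}\le\nu^2$. Otherwise $4\pi^2h|j|^2=z_i$
for some $i\le J$, and
\[
|z-z_i|\lesssim\sqrt h\,|j|\sqrt\nu\,|k|\lesssim\sqrt\ell\,\nu^\epsilon,
\]
so that $|z+x-z_i|^d\lesssim\nu^2$. In both cases
$|F(z+x)\ee^{-uz}|\lesssim\Pi\nu^2$. By \eqref{atom},
\[
\widetilde Z(u)=\ee^{\theta u}wF(x)+O(\nu^{1/2-3\epsilon}).
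\]
The factor $wF(x)\asymp1$ cancels in the ratio. Hence
$|\hat\theta-\theta|\lesssim\nu^{1/2-3\epsilon}$ on $\mathcal G$. \qed

\subsubsection{Proof of (2)}
Choose a multiple $\Delta\asymp\nu^{\gamma/2}$ of $1/N$. Then
$h\Delta\gtrsim\nu^{-\gamma/2}$. Let
\[
\cK=\{k\in\mathbb N^2:1\le\nu\mu_k\le1/\Delta\},\qquad
\mathcal I=\sum_{k\in\cK}\frac1{\nu\mu_k}\asymp\frac\ell\nu .
\]
For $k\in\cK$ we have $|k|=o(M)$. Put $Y_{k,i}=\mu_k^{\alpha/2}U_k(i\Delta)$.
With sums over $k\in\cK$ and $1/4\le i\Delta\le1/2$, define
\[
S_0=\sum Y_{k,i}Y_{k,i+1},\qquad
S_1=\sum\ee^{\nu\lambda_k\Delta}Y_{k,i}Y_{k,i+2},\qquad
\hat\theta=\rat_\Delta(S_1,S_0).
\]
Split $Y_{k,i}$ into $\mu_k^{\alpha/2}x_k(i\Delta)$ and an alias part. The
first part has variance $\asymp1/(\nu\mu_k)\ge\Delta$. The alias part has
variance $\lesssim1/h=o(\Delta)$, and all its modes decay at rate at least $h$.

It follows that $\EE Y_{k,i}Y_{k,i+1}\asymp1/(\nu\mu_k)$, so
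$\EE S_0\asymp\EE|Y|^2\asymp\mathcal I/\Delta$. Under $Q^0$, the covariance
matrix of $Y$ is block diagonal in $k$, and each block has trace
$\lesssim1/\Delta$. By comparison and \eqref{quad},
$\Var S_0\lesssim\mathcal I/\Delta^2$.

Next, $S_1-\ee^{\theta\Delta}S_0=\langle Y,Y'\rangle$ with
$Y'_{k,i}=\ee^{\nu\lambda_k\Delta}Y_{k,i+2}-\ee^{\theta\Delta}Y_{k,i+1}$. The
contribution of $x_k$ to $Y'_{k,i}$ is a stochastic integral over
$[(i+1)\Delta,(i+2)\Delta]$ with variance $\lesssim\Delta$. Under $Q^0$, the
alias parts of $Y_{k,i}$ and $Y_{k,i'}$ have covariance
$\lesssim h^{-1}\ee^{-h\Delta|i-i'|}$. Hence $\|\Cov Y'\|\lesssim\Delta$ by
comparison, and $\Var\langle Y,Y'\rangle\lesssim\mathcal I$. Conditioning at
time $i\Delta$ gives $|\EE Y_{k,i}Y'_{k,i}|\lesssim\ee^{-h\Delta}$. There are
$O(\nu^{-1}\Delta^{-2})$ terms, so $\EE\langle Y,Y'\rangle\to0$. Now
\eqref{ratio} yields $\|\hat\theta-\theta\|_{L^2}\lesssim\mathcal I^{-1/2}$.
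\qed

\subsubsection{Proof of (3)}
Let $Q=Q^0$ and reveal all $x_l(i/N)$, which can only increase the divergence.
Put $\Delta=1/N$ and $a_l=1+\nu\mu_l$. The modes are independent Gaussian
autoregressions with $\EE x_l(t)^2\lesssim1/a_l$ and innovation variance
\[
\mu_l^{-\alpha}\int_0^\Delta\ee^{2(\theta-\nu\lambda_l)u}\dd u .
\]
After multiplying $x_l$ by $\mu_l^{\alpha/2}$, the second moment is still
$\lesssim1/a_l$ and the innovation variance is $\asymp\Delta\wedge a_l^{-1}$.
A change of $\theta$ by $\delta$ changes the logarithm of this variance by
$O(\delta(\Delta\wedge a_l^{-1}))$. It changes the autoregressive coefficient
by $O(\delta\Delta\ee^{-a_l\Delta})$. The divergence is therefore at most a
constant times
\[
\delta^2N\sum_l\Bigl\{(\Delta\wedge a_l^{-1})^2
+\frac{\Delta^2\ee^{-2a_l\Delta}}{a_l(\Delta\wedge a_l^{-1})}\Bigr\}
\lesssim\delta^2\sum_l\Bigl(\frac1{a_l}\wedge\frac N{a_l^2}\Bigr)
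\lesssim\frac{\delta^2\log N}\nu .
\]
The two-point bound with $\delta=c\sqrt{\nu/\log N}$ completes the proof. \qed

\subsection{Proofs of Corollary \ref{cor} and Proposition \ref{known}}
\begin{proof}[\bf Proof of Corollary \ref{cor}]
If $\mm<1$, then [S] holds and
$b_p\asymp\nu^{\alpha\mm+(1-\mm)((\alpha-1)\wedge p)}$. This exponent is
positive exactly when $\mm>1-\alpha$, and Theorem \ref{th1} gives the first two
cases. Condition [C] holds for $\mm=1$ and [D] for $\mm>1$. Since
$\log N\asymp\ell$, Theorem \ref{th2} gives the rest.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{known}]
Take $L=M-1$ and $H_t=V^{-1}\av_kU_k(t)^2$. For $t\in\{t_0,1\}$ we have
$\sd H_t\lesssim1/M$ and
\[
\EE H_t=\sigma^2\int_0^{2t}\ee^{\theta u}\Psi(u)\dd u\asymp1,\qquad
\Psi(u)=\frac1{2V}\av_k\sum_{l\in[k]}\mu_l^{-\alpha}\ee^{-\nu\lambda_lu}.
\]
The modes $l=k+2Mj$ with $|j|\le h^{-1/2}$ have bounded $\nu\lambda_l$ and
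carry a fixed proportion of $V$. Hence $\int_1^2\Psi\gtrsim1$. The function
$f(\theta)=\log(\EE H_1/\EE H_{t_0})$ is known and does not depend on $\sigma$.
If $\xi$ has density proportional to $\ee^{\theta u}\Psi(u)$ on $[0,2]$, then
\[
f'(\theta)=\EE\xi-\EE[\xi\mid\xi\le2t_0]\ge\EE(\xi-2t_0)_+
\ge\tfrac12\PP(\xi>1)\gtrsim1 .
\]
Choose $\hat\theta\in\Theta$ so that $\ee^{f(\hat\theta)}$ is closest to
$H_1/H_{t_0}$. The argument for \eqref{ratio} gives
$\|\hat\theta-\theta\|_{L^2}\lesssim1/M$.
\end{proof}

\end{document}
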